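# From HSIC to the Minimax Limit: Sharp Sample Sizes for Higher-Order Dependence under Moment Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

The Hilbert–Schmidt independence criterion (HSIC) loses sensitivity to nonlinear dependence between $\mathbf x\in\mathbb R^p$ and $\mathbf y\in\mathbb R^q$ as the dimensions grow. We determine how many observations such dependence requires. Suppose that the $a$-th power of a projection of $\mathbf x$ and the $b$-th power of a projection of $\mathbf y$ have covariance at least $\delta$ in absolute value, and that all projections have bounded moments of order $4(a+b)$. The marginal laws are otherwise arbitrary and unknown. Consider tests whose level is certified by the first two null moments of a $U$-statistic of order $m\ge8$. For $\delta$ below a constant, their minimax sample size is of exact order
$$\delta^{-2}\min_{1\le k\le m}\ k\,(1+p/k)^{a/2}(1+q/k)^{b/2}.$$
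This holds for all $p$, $q$ and $m$ without logarithmic factors, and $m=\infty$ covers all tests. The rate is attained by a hierarchy of statistics that starts from HSIC with polynomial kernels and has computing cost exponential in $k$, up to logarithms in the exponent. After studentization, these statistics give tests that are valid in finite samples under every null distribution.

## 1 Introduction

Suppose that we observe $n$ independent copies of a pair of random vectors $\mathbf x\in\mathbb R^p$ and $\mathbf y\in\mathbb R^q$, and wish to decide whether the two vectors are independent. The standard nonparametric tools are distance covariance (Székely et al., 2007) and HSIC (Gretton et al., 2007). Both are $U$-statistics of order four, and in fixed dimensions both detect dependence of any form.

High dimensions change this. Zhu et al. (2020) showed that both statistics reduce to measures of linear dependence when $p$ and $q$ grow quickly. Gao et al. (2021) found regimes in which some nonlinear dependence remains detectable. For linear dependence of fixed strength, the minimax sample size is $\sqrt{pq}$ (Ramdas et al., 2016; Han & Shen, 2021). Our starting point is Zhang, Zhang & Zhou (2023), who organized the intermediate regimes by polynomial order. When $q$ is fixed, HSIC is led by the first nonconstant conditional moment $E(\mathbf x^{\otimes a}\mid\mathbf y)$. When both dimensions grow, it is led by the first nonzero $\operatorname{cov}(\mathbf x^{\otimes a},\mathbf y^{\otimes b})$. For isotropic vectors, their condition for consistency then requires $p^{a-1}q^{b-1}=o(n)$. They closed by asking for more powerful tests that apply to all kinds of dependence.

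Related thresholds are known in more structured models. For Gaussian single-index models, Damian et al. (2024) obtained the polynomial-time rate $p^{a/2}$ for $a\ge2$, with matching low-degree lower bounds. Joshi et al. (2025) treated spherical designs and pointed to a further trade-off between samples and running time. Latourelle-Vigeant & Misiakiewicz (2026) studied spherical multi-index models, and Diakonikolas, Kane & Ma (2026) gave learning algorithms under log-concave designs.

Trade-offs over a whole range of running times are known for tensor PCA and planted parity problems (Bhattiprolu et al., 2017; Wein et al., 2019; Hastings, 2020). They extend to arbitrary hypergraphs with logarithmic losses (Guruswami et al., 2022), and Schmidhuber & Hastings (2026) removed such losses for random parity instances. These trade-off results rely on independent noise entries or on Boolean structure. In independence testing, neither is available, and we do not know the orthogonal polynomials of the marginal laws.

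In this paper, we obtain the sharp trade-off for independence testing under moment conditions alone. We measure the complexity of a test by the order $m$ of the $U$-statistic behind it, as made precise in Section 4. For illustration, let $p\ge q$ and $a\ge2$, and let the strength of the dependence be fixed.

- If $m\le q$, the necessary and sufficient sample size is of order $p^{a/2}q^{b/2}m^{1-(a+b)/2}$.
- If $q\le m\le p$, it is of order $p^{a/2}m^{1-a/2}$, so $b$ no longer affects the rate. At $m=p$ it reaches $p$, which no test can improve.

Thus the cross-moment regime and the conditional-moment regime are two parts of one curve. Our main contributions are as follows.

1. We construct a hierarchy of studentized statistics that give valid tests for all marginal laws and all $n,p,q$, without resampling.
2. We prove a power bound at every level of the hierarchy, assuming only bounded moments of projections. The bound adapts to effective dimensions. Its main ingredient is an anti-concentration argument that needs no density, independence of coordinates or log-concavity.
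3. We show that the resulting sample size is minimax at every order $m\ge8$. In particular, Gaussian marginals are least favourable along the whole curve, up to constants.

Section 2 introduces the dependence measures. Section 3 gives the level and power of the tests, and Section 4 establishes optimality. Section 5 contains examples and Section 6 a discussion. The proofs are in the Supplement.

## 2 Preliminaries

Fix integers $a,b\ge1$ and put $s=a+b$. For $\omega=(\mathbf z,\mathbf w)\in\mathbb C^p\times\mathbb C^q$, define
$$T(\omega)=E\{(\mathbf z^{\mathrm T}\mathbf x)^a(\mathbf w^{\mathrm T}\mathbf y)^b\}-E(\mathbf z^{\mathrm T}\mathbf x)^a\,E(\mathbf w^{\mathrm T}\mathbf y)^b .$$
The coefficient tensor of this polynomial is $\operatorname{cov}(\mathbf x^{\otimes a},\mathbf y^{\otimes b})$. For the joint law $P$, we measure the strength of dependence of bidegree $(a,b)$ by
$$\delta(P)=\max_{\mathbf u,\mathbf v}\big|\operatorname{cov}\{(\mathbf u^{\mathrm T}\mathbf x)^a,(\mathbf v^{\mathrm T}\mathbf y)^b\}\big|,$$
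where $\mathbf u$ and $\mathbf v$ range over real unit vectors.

Let $\mathcal H_j$ be the space of polynomials with real coefficients that are homogeneous of degree $aj$ in $\mathbf z$ and of degree $bj$ in $\mathbf w$. Its dimension is $H_j=\binom{p+aj-1}{aj}\binom{q+bj-1}{bj}$. We give it the Bombieri inner product
$$\langle f,g\rangle=\frac{E_\omega\{f(\omega)\overline{g(\omega)}\}}{(aj)!\,(bj)!}.$$
Here $E_\omega$ integrates all the $\omega$ variables present as independent standard complex Gaussian vectors. This is the Frobenius inner product of the symmetrized coefficient tensors.

Put $\kappa(\omega,\omega')=(\mathbf z^{\mathrm T}\mathbf z')^a(\mathbf w^{\mathrm T}\mathbf w')^b$. For any orthonormal basis $(e_i)$ of $\mathcal H_j$ and any $f\in\mathcal H_j$,
$$\sum_i e_i(\omega)e_i(\omega')=\kappa(\omega,\omega')^j,\qquad \|f\|^2=H_j\,E_\theta|f(\theta)|^2, \tag{1}$$
where $\theta$ is uniform on the product of the two complex unit spheres. The first identity follows from the orthogonality of monomials and the multinomial theorem. The second follows by passing to polar coordinates.

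Our dependence measures are
$$\Delta_k=\|T^k\|^{1/k},\qquad k=1,2,\ldots$$
The quantity $\Delta_1^2$ is HSIC with the kernels $(\mathbf x^{\mathrm T}\mathbf x')^a$ and $(\mathbf y^{\mathrm T}\mathbf y')^b$. By (1) and the Cauchy–Schwarz inequality, $\Delta_k\ge\delta(P)$ for every $k$. Taking powers therefore preserves dependence between projections, and we will see that it reduces the noise. The idea of passing to high symmetric powers comes from work on random tensors (Bhattiprolu et al., 2017; Hastings, 2020).

Our rates are expressed through
$$D_k(p,q)=(1+p/k)^{a/2}(1+q/k)^{b/2},\qquad \mathcal N_m=\min_{1\le k\le m}kD_k(p,q).$$
We add a superscript $a,b$ when the bidegree varies.

## 3 Properties of the Test in High Dimensions

Fix $k\le n/4$ and let $N=\lfloor n/(4k)\rfloor$. Divide $4kN$ observations into $2k$ blocks, each consisting of $N$ pairs. A pair of observations $(\mathbf x,\mathbf y),(\mathbf x',\mathbf y')$ gives the unbiased estimate
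$$Z(\omega)=\tfrac12\{(\mathbf z^{\mathrm T}\mathbf x)^a-(\mathbf z^{\mathrm T}\mathbf x')^a\}\{(\mathbf w^{\mathrm T}\mathbf y)^b-(\mathbf w^{\mathrm T}\mathbf y')^b\}$$
of $T$. Let $Z_{l1},\ldots,Z_{lN}$ be the estimates from block $l$, and let $\widehat T_l$ be their average. With $\sigma^2=1/\{ND_k(p,q)\}$, put
$$A_l=\widehat T_l(\omega)\widehat T_l(\omega')+\sigma^2\kappa(\omega,\omega'),\qquad A_l^0=\frac1{N^2}\sum_{i=1}^N Z_{li}(\omega)Z_{li}(\omega')+\sigma^2\kappa(\omega,\omega').$$
Define
$$W_k=\frac{E_\omega\big(\prod_{l\le k}A_l\prod_{l>k}\overline{A_l}\big)}{\{(ak)!(bk)!\}^{2}},\qquad R_k=\frac{W_k}{W_k^0}, \tag{2}$$
where $W_k^0$ is defined like $W_k$, with $A_l^0$ in place of $A_l$.

Without the ridge term $\sigma^2\kappa$, the statistic $W_k$ would be the square of $\langle\widehat T_1\cdots\widehat T_k,\widehat T_{k+1}\cdots\widehat T_{2k}\rangle$, which is unbiased for $\Delta_k^{2k}$. To compute (2), one multiplies out the polynomials. The number of arithmetic operations is at most $H_k^2\le e^{2sk}D_k(p,q)^{4k}$ times a polynomial in $n,p,q$.

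**Theorem 1.** *If $\mathbf x$ and $\mathbf y$ are independent, with any marginal laws, then $R_k\ge0$ and $ER_k=1$. Hence the test that rejects when $R_k\ge1/\alpha$ has level $\alpha$.*

In other words, $R_k$ is an e-value (Vovk & Wang, 2021). To study power, we make one assumption.

**(A1)** For some $K\ge1$ and all real unit vectors $\mathbf u,\mathbf v$, we have $\|\mathbf u^{\mathrm T}\mathbf x\|_{L^{4s}}\le K$ and $\|\mathbf v^{\mathrm T}\mathbf y\|_{L^{4s}}\le K$.

The constant $K$ can be chosen independently of the dimension for isotropic log-concave laws, and for standard multivariate $t$ laws with a fixed number of degrees of freedom above $4s$. The same is true for vectors of uniform signs that are only $4s$-wise independent.

With $\mathbf x'$ an independent copy of $\mathbf x$, define the effective dimension
$$d_{\mathbf x}=K^{-4}\|\mathbf x^{\mathrm T}\mathbf x'\|_{L^{4s}}^2,$$
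and define $d_{\mathbf y}$ likewise. Conditioning on $\mathbf x'$ and applying Minkowski's inequality gives $d_{\mathbf x}\le p$. Similarly, $d_{\mathbf y}\le q$.

**Theorem 2.** *Assume (A1) and $T\ne0$. Let $\epsilon,\beta\in(0,1]$ and $D=D_k(d_{\mathbf x},d_{\mathbf y})$. There is $c>0$, depending only on $a,b,K,\epsilon,\beta$, with the following property. If $N\ge\max\{D/\Delta_k^2,\,D_k(p,q)^\epsilon\}$, then with probability at least $1-\beta^k$,*
$$W_k\ge(c\Delta_k^2)^{2k}\qquad\text{and}\qquad R_k\ge\big(cN\Delta_k^2/D\big)^{2k}.$$

Taking $\epsilon=1$ shows that, for $\delta\in(0,1]$, the test has power at least $1-\alpha$ whenever
$$\delta(P)\ge\delta\quad\text{and}\quad n\ge C(a,b,K,\alpha)\,kD_k(p,q)/\delta^2. \tag{3}$$
Taking $\epsilon$ small shows that the effective dimensions can replace $p$ and $q$, apart from a mild lower bound on the block size. The test does not need to know them.

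Strongly anisotropic vectors may have an informative projection whose variance is far below the largest one. This case can be handled by whitening.

**Corollary 1.** *Suppose that $E\mathbf x\mathbf x^{\mathrm T}$ is nonsingular, that $\|\mathbf u^{\mathrm T}\mathbf x\|_{L^{4s}}\le K\|\mathbf u^{\mathrm T}\mathbf x\|_{L^2}$ for all $\mathbf u$, and that the same holds for $\mathbf y$. Suppose that $|T(\mathbf u,\mathbf v)|\ge\delta$, with $\delta\in(0,1]$, for some $\mathbf u,\mathbf v$ satisfying $E(\mathbf u^{\mathrm T}\mathbf x)^2=E(\mathbf v^{\mathrm T}\mathbf y)^2=1$. Whiten each vector using half of the sample, and apply the test to the other half. The resulting test has level $\alpha$, and its power is at least $1-\alpha$ when*
$$n\ge C(a,b,K,\alpha)\{kD_k(p,q)/\delta^2+p+q\}.$$

When $a,b\ge2$, we have $kD_k(p,q)\ge p+q$. Unknown covariance matrices then cost only a constant factor, whatever their condition numbers.

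## 4 Statistical Insights in High Dimensions

We now compare these tests with all tests of similar complexity. Fix a null law, and write $E_0$ for expectation under it. A statistic has *order $m$* if it is a finite sum of square-integrable functions, each depending on at most $m$ observations. The functions need not be polynomials or be efficiently computable. This is the samplewise degree of Brennan et al. (2021).

We say that a test $\phi\in[0,1]$ has *level $\alpha$ at order $m$* if some statistic $F$ of order $m$ satisfies
$$\phi\le F,\qquad E_0F\le\alpha,\qquad E_0F^2\le1. \tag{4}$$
For example, let $S$ be HSIC with any bounded kernels, standardized under the null, and suppose that its null kurtosis is at most $\alpha^{-2}$. Then the test $S^2\ge1/\alpha$ has level $\alpha$ at order 8. When $m\ge n$, we may take $F=\phi$, so (4) allows every test of level $\alpha$.

For the lower bound, we use Gaussian marginals. A *link* is a nonzero function $h\ge-1$ on $\mathbb R^{r_1}\times\mathbb R^{r_2}$ that is square-integrable under the standard normal law and has conditional mean zero given either argument. Let $U\in\mathbb R^{p\times r_1}$ and $V\in\mathbb R^{q\times r_2}$ have orthonormal columns. Let $P_{U,V}$ have density $1+h(U^{\mathrm T}\mathbf x,V^{\mathrm T}\mathbf y)$ with respect to the standard normal law, which serves as the null.

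Write $h_{ab}$ for the Hermite component of $h$ of bidegree $(a,b)$. The *corners* of $h$ are the coordinatewise minimal pairs for which $h_{ab}\ne0$. They form a finite set $\mathcal C$, and we put $\mathcal N_m(h)=\min_{(a,b)\in\mathcal C}\mathcal N_m^{a,b}$.

**Theorem 3.** *Let $1\le m\le\infty$, and let $E_1$ denote expectation under $P_{U,V}^{\otimes n}$, averaged over independent uniform $U$ and $V$. There is $C=C(\mathcal C,r_1,r_2)$ such that, if $\eta=Cn\|h\|_{L^2}^2/\mathcal N_m(h)\le1/2$, every statistic $F$ of order $m$ satisfies*
$$|E_1F-E_0F|\le(2\eta\operatorname{var}_0F)^{1/2}.$$
*Consequently, every test with level $\alpha$ at order $m$ has power at most $\alpha+(2\eta)^{1/2}$ against some $P_{U,V}$.*

This is a two-sided version of a standard low-degree calculation (Kunisky et al., 2019; Damian et al., 2024). Our main result is that the same rate is sufficient for all marginal laws satisfying (A1).

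Let $n_m^*(\delta)$ be the least $n$ for which one test meets the following two requirements. It has level $\alpha$ at order $m$ under every null law satisfying (A1). It also has power at least $1-\alpha$ against every $P$ satisfying (A1) and $\delta(P)\ge\delta$.

**Theorem 4.** *Fix $a,b\ge1$, $K\ge2\sqrt s$ and $\alpha\in(0,1/2)$. There is $\delta_0=\delta_0(a,b)>0$ such that, for all $p,q\ge1$, all $8\le m\le\infty$ and all $0<\delta\le\delta_0$,*
$$n_m^*(\delta)\asymp\delta^{-2}\min_{1\le k\le m}k\,(1+p/k)^{a/2}(1+q/k)^{b/2}.$$
*The implied constants depend only on $a,b,K,\alpha$.*

The upper bound uses $W_k$ with a deterministic critical value, so that (4) applies. By (3), the studentized statistic $R_k$ needs the same order of sample size. Table 1 evaluates the rate.

**Table 1.** The order of $\delta^2n_m^*(\delta)$ when $p\ge q$.

| | $m\le q$ | $q\le m\le p$ | $p\le m\le\infty$ |
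|---|---|---|---|
| $a=1$ | $p^{1/2}q^{b/2}m^{(1-b)/2}$ | $\sqrt{pq}$ | $\sqrt{pq}$ |
| $a\ge2$ | $p^{a/2}q^{b/2}m^{1-s/2}$ | $p^{a/2}m^{1-a/2}$ | $p$ |

For linear dependence, raising the order gains at most a constant factor. For $s\ge3$, the gain is polynomial in $m$. In particular, for fixed $\delta$ and any $\varepsilon>0$, a fixed level $k$ gives a polynomial-time test that needs only $\varepsilon p^{a/2}q^{b/2}$ observations once $p$ and $q$ are large.

The table also explains the two cases in Zhang, Zhang & Zhou (2023). Once $m\ge q$, the rate $\mathcal N_m(h)$ depends, up to constants, only on the least $a$ among the corners. This is the first order at which $E(\mathbf x^{\otimes a}\mid\mathbf y)$ is nonconstant. Their criterion for fixed $q$ thus also governs the optimal rate for growing $q\le p$, provided that the order of the statistic keeps pace with $q$.

Finally, neither the bidegree nor the best $k$ needs to be known. For $1\le\bar s,m\le\infty$, put
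$$R^*=\sum_{a,b\le\bar s}\ \sum_{k\le\min(m,\,n/4)}2^{-a-b-k}R_k^{a,b}.$$

**Corollary 2.** *The test that rejects when $R^*\ge1/\alpha$ has level $\alpha$ under every null law. Moreover:*

1. *For each $a,b\le\bar s$ and $\delta\in(0,1]$, its power is at least $1-\alpha$ when (A1) holds, $\delta(P)\ge\delta$ and $n\ge C(a,b,K,\alpha)\mathcal N_m^{a,b}/\delta^2$.*
2. *For each link with corners in $[1,\bar s]^2$, its power against every $P_{U,V}$ is at least $1-\alpha$ when $n\ge C(h,\alpha)\mathcal N_m(h)$.*
3. *If $\bar s=\infty$, it is consistent against every fixed dependent law whose marginals have finite moment generating functions near zero.*

The second assertion matches the sample size in Theorem 3 for each link separately.

## 5 Examples

The following examples are analytic, and we have not run simulations.

**Example 1.** Let $p=q$ and $m\le p$, and fix $\delta$. A quadratic regression between two projections has bidegree $(2,1)$, for which $n_m^*\asymp p^{3/2}/\sqrt m$. Shared volatility between two projections has bidegree $(2,2)$, for which $n_m^*\asymp p^2/m$. Each rate is attained by a single test for Gaussian, discrete and heavy-tailed marginals satisfying (A1).

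**Example 2.** The most useful cross-moment can depend on the order of the statistic. Let $p=q^2$, and take a link with corners $(2,1)$ and $(1,4)$. For $m\le q$,
$$\mathcal N_m(h)\asymp\min\big(q^{5/2}m^{-1/2},\ q^3m^{-3/2}\big).$$
The cross-moment of total degree three is more useful until $m\asymp\sqrt q$. Beyond that point, the cross-moment of degree five takes over, and it reaches the minimax rate $q^{3/2}$ at $m=q$.

## 6 Conclusion and Discussion

We have determined the sample size for detecting dependence of bidegree $(a,b)$ between projections, at every order from 8 up to unrestricted tests. Under (A1), unknown and non-Gaussian marginal laws cost only a constant factor.

For finite $m$, the lower bound concerns the class (4). It is not a lower bound on running time, although the low-degree heuristic suggests such a connection. The constants have not been optimized, and the moment order $4s$ may not be minimal. Our tests also do not estimate the informative directions. It is natural to ask when these directions can be recovered at the same sample size.

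# Supplement

We abbreviate
$$\Delta=\Delta_k,\quad D=D_k(d_{\mathbf x},d_{\mathbf y}),\quad \bar D=D_k(p,q),\quad \gamma=\{(ak)!(bk)!\}^{1/k}.$$
Then $1\le D\le\bar D$ and $\gamma\ge(k/e)^s$. The constants $c,C$ may change from line to line, but they never depend on $k,N,p,q$.

## S.1 Proof of Theorem 1

Let $J\subseteq\{1,\ldots,2k\}$ have $j_1$ elements that are at most $k$, and $j_2$ elements above $k$. Define a bilinear form on $\mathcal H_{j_1}\times\mathcal H_{j_2}$ by
$$B_J(f,g)=\Big\langle f\prod_{l\le k,\ l\notin J}\widehat T_l,\ \ g\prod_{l>k,\ l\notin J}\widehat T_l\Big\rangle .$$
Expand the products in (2), with $J$ recording the factors in which $\sigma^2\kappa$ is chosen. Applying (1) to $\kappa^{j_1}$ and $\kappa^{j_2}$ gives
$$W_k=\sum_J\sigma^{2|J|}\|B_J\|_{\mathrm{HS}}^2. \tag{S.1}$$
The term $J=\{1,\ldots,2k\}$ equals $\sigma^{4k}H_k$, so $W_k>0$.

Exchanging the two $\mathbf y$ values within a pair changes the sign of the corresponding $Z_{li}$. These exchanges generate a finite group, which preserves the law of the sample under the null. Averaging $A_l$ over the signs in block $l$ gives $A_l^0$. Since $W_k$ is linear in each $A_l$, its group average is $W_k^0$, which is therefore positive and invariant. The group average of $R_k$ is thus 1, and so $ER_k=1$. Markov's inequality gives the level. $\square$

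## S.2 Moment Bounds

For a polynomial $f$ in one or several $\omega$ variables, write $\|f\|_G=(E_\omega|f|^{2k})^{1/(2k)}$. This norm is multiplicative over factors that involve different $\omega$ variables. By definition, $\|T\|_G=\gamma^{1/2}\Delta$.

For $1\le j\le k$, the inequality $\binom uv\le(eu/v)^v$ gives
$$H_j\le(ek/j)^{sj}\bar D^{2j}\le e^{sk}\bar D^{2j}. \tag{S.2}$$
The final bound also holds for $j=0$. By (1), $\|\kappa\|_G^{2k}=\gamma^{2k}H_k$, and hence
$$\|\sigma^2\kappa\|_G\le C\gamma/N. \tag{S.3}$$

We use Theorem 1 of Latała (2006). Let $\mathcal M$ be a real tensor of order $\nu$, let $\mathbf g_1,\ldots,\mathbf g_\nu$ be independent standard real Gaussian vectors, and let $t\ge2$. Then
$$\|\mathcal M(\mathbf g_1,\ldots,\mathbf g_\nu)\|_{L^t}\le C_\nu\sum_{\mathcal P}t^{|\mathcal P|/2}\|\mathcal M\|_{\mathcal P}. \tag{S.4}$$
The sum runs over partitions of $\{1,\ldots,\nu\}$. The norm $\|\mathcal M\|_{\mathcal P}$ is the largest pairing of $\mathcal M$ with a product of tensors of Frobenius norm one, one tensor for each block of $\mathcal P$.

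**Lemma S.1.** *Assume (A1). For $r\le4$, the polynomial $M_r=E\prod_{t\le r}Z(\omega_t)$ satisfies $\|M_r\|_G\le C(\gamma D)^{r/2}$, where $C$ depends only on $a,b,K$.*

*Proof.* Expanding the differences in $Z$ writes $M_r$ as a signed sum of $4^r$ terms, times $2^{-r}$. Each term is a tensor
$$\mathcal M=E(\xi_1\otimes\cdots\otimes\xi_\nu),\qquad \nu=rs\le4s,$$
evaluated at $a$ copies of each $\mathbf z_t$ and $b$ copies of each $\mathbf w_t$. Of the vectors $\xi_i$, exactly $ra$ have the law of $\mathbf x$, and the others have the law of $\mathbf y$. Put $d_i=d_{\mathbf x}$ or $d_i=d_{\mathbf y}$ accordingly.

We first decouple the arguments. Replace the copies of $\mathbf z_t$ by independent standard complex Gaussian vectors $\mathbf z_{t1},\ldots,\mathbf z_{ta}$, and set $\mathbf z_t=a^{-1/2}\sum_i\mathbf z_{ti}$. Do the same for $\mathbf w_t$. The residuals $\mathbf z_{ti}-a^{-1/2}\mathbf z_t$ and $\mathbf w_{ti}-b^{-1/2}\mathbf w_t$ are independent of these sums. Their joint law is invariant under a common phase rotation, so every nonconstant monomial in them has mean zero. Given the sums, the conditional expectation of the decoupled form is therefore $(a^ab^b)^{-r/2}$ times the original form. By Jensen's inequality, it suffices to bound the decoupled form. After splitting each argument into real and imaginary parts, it suffices to bound the right side of (S.4) with $t=2k$.

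Fix $\mathcal P$, and let $I$ be the set of indices in its singleton blocks. Merging all the other blocks can only increase the norm, so
$$\|\mathcal M\|_{\mathcal P}^2\le\sup_{\|\mathbf u_i\|=1}\Big\|E\Big\{\prod_{i\in I}\mathbf u_i^{\mathrm T}\xi_i\ \bigotimes_{i\notin I}\xi_i\Big\}\Big\|_F^2 .$$
Let $(\xi_i')$ be an independent copy of the whole family $(\xi_i)$. The squared norm on the right equals
$$E\Big\{\prod_{i\in I}(\mathbf u_i^{\mathrm T}\xi_i)(\mathbf u_i^{\mathrm T}\xi_i')\prod_{i\notin I}\xi_i^{\mathrm T}\xi_i'\Big\}.$$
By independence, each factor indexed by $i\in I$ has $L^\nu$ norm at most $K^2$. Each remaining factor has $L^\nu$ norm at most $K^2d_i^{1/2}$. Hölder's inequality gives $\|\mathcal M\|_{\mathcal P}\le K^\nu\prod_{i\notin I}d_i^{1/4}$.

Since $|\mathcal P|\le|I|+(\nu-|I|)/2$, we obtain
$$(2k)^{|\mathcal P|/2}\|\mathcal M\|_{\mathcal P}\le Ck^{|I|/2}\prod_{i\notin I}(kd_i)^{1/4}\le C\prod_{i=1}^\nu k^{1/2}(1+d_i/k)^{1/4}=C(k^sD)^{r/2}.$$
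The bound $k^s\le e^s\gamma$ completes the proof. $\square$

We next bound the moments of a block average. Grouping equal sample indices gives
$$E\prod_{t\le4}\widehat T_l(\omega_t)=\sum_\pi c_\pi\prod_{B\in\pi}M_{|B|}(\omega_B),\qquad 0\le c_\pi\le\prod_{B\in\pi}N^{1-|B|},$$
where $\pi$ ranges over partitions of $\{1,2,3,4\}$. A singleton contributes the norm $\gamma^{1/2}\Delta$. A block of size $r\ge2$ contributes at most $C(\gamma D/N)^{r/2}$, because $N^{1-r}\le N^{-r/2}$. Therefore
$$\Big\|E\prod_{t\le4}\widehat T_l(\omega_t)\Big\|_G\le C\gamma^2(\Delta^2+D/N)^2. \tag{S.5}$$

Let $F_1,\ldots,F_{2k}$ be independent random polynomials of bounded degree with integrable coefficients. Fubini's theorem and Hölder's inequality give
$$\Big|E\,E_\omega\prod_{l\le k}F_l\prod_{l>k}\overline{F_l}\Big|\le\prod_{l\le2k}\|EF_l\|_G. \tag{S.6}$$
Apply this with $F_l=A_l^0$, whose mean is $M_2/N+\sigma^2\kappa$. Under any law satisfying (A1), we get
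$$EW_k^0\le(CD/N)^{2k}. \tag{S.7}$$

Under the null, $T=0$. Now take $F_l=A_l(\omega_1,\omega_2)A_l(\omega_3,\omega_4)$. Its mean is the sum of the polynomial in (S.5), two products of $M_2/N$ with $\sigma^2\kappa$, and one product of two ridge terms. Each has norm at most $C(\gamma D/N)^2$. Thus there is $C_1=C_1(a,b,K)$ such that
$$E_0W_k^2\le(C_1D/N)^{4k}. \tag{S.8}$$

## S.3 Proof of Theorem 2

These moment bounds and the Paley–Zygmund inequality would give power of only $C^{-k}$. To obtain power close to one, we replace $T$ by its estimates one block at a time. The next lemma controls a single replacement.

**Lemma S.2.** *Let $Z,Z_1,\ldots,Z_N$ be i.i.d. in a finite-dimensional real vector space, with mean $T$ and finite fourth moments. Let $\widehat T$ be the average of $Z_1,\ldots,Z_N$. For every seminorm $|\cdot|$ with $|T|>0$,*
$$E\bigg(\frac{|T|^4}{|\widehat T|^4+N^{-3}E|Z|^4}\bigg)^{1/8}\le6 .$$

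*Proof.* We may assume that $|T|=1$. By the Hahn–Banach theorem, there is a linear functional $\ell$, dominated by the seminorm, with $\ell(T)=1$. Put
$$X=\ell(Z),\quad \bar X=\ell(\widehat T),\quad \mu=EX^4,\quad \tau^2=\operatorname{var}(X)/N,\quad Q=(\bar X^4+N^{-3}\mu)^{1/4}.$$
We claim that $\Pr(Q\le t)\le9t$ for all $t>0$. We may assume that $t\le1/2$ and $\mu\le N^3t^4$, since the claim is otherwise immediate.

If $\tau^2\le t$, Chebyshev's inequality gives $\Pr(|\bar X|\le t)\le4t$. If $\tau^2>t$, the Berry–Esseen theorem bounds the Kolmogorov distance between $\bar X$ and the normal law with mean 1 and variance $\tau^2$ by
$$\frac{E|X-1|^3}{\sqrt N\operatorname{var}(X)^{3/2}}\le\frac{\{E(X-1)^4\}^{1/2}}{N^{3/2}\tau^2}\le\frac{4\mu^{1/2}}{N^{3/2}\tau^2}\le4t .$$
The density of this normal law on $[-1/2,1/2]$ is at most $(2\pi)^{-1/2}\tau^{-1}e^{-1/(8\tau^2)}\le1/2$. Hence $\Pr(|\bar X|\le t)\le t+8t$, which proves the claim.

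The expectation in the lemma is at most $EQ^{-1/2}\le\int_0^\infty\min(1,9u^{-2})\,du=6$. $\square$

The term $N^{-3}E|Z|^4$ accounts for rare events that the block may have missed. It is not observable. We carry these terms through all the replacements and remove them at the end.

For $f_1,\ldots,f_{2k}\in\mathcal H_1$, put $\Lambda(f_1,\ldots,f_{2k})=\langle f_1\cdots f_k,f_{k+1}\cdots f_{2k}\rangle$. Let $\widetilde Z_1,\ldots,\widetilde Z_{2k}$ be independent copies of $Z$, independent of the data, and let $\widetilde E$ integrate over them only. Define
$$\Psi(f_1,\ldots,f_{2k})=\sum_{J\subseteq\{1,\ldots,2k\}}N^{-3|J|}\,\widetilde E\,\Lambda(\widetilde Z_J,f_{J^c})^4,$$
where the $l$-th argument of $\Lambda$ is $\widetilde Z_l$ for $l\in J$, and $f_l$ otherwise. Put $\rho=\beta/3$.

**Step 1: $\Psi$ remains large at the data.** Let $\Psi_l=\Psi(\widehat T_1,\ldots,\widehat T_l,T,\ldots,T)$. The term $J=\emptyset$ shows that $\Psi_0\ge\Delta^{8k}$. Every $\Psi_l$ is positive, since the term $J=\{1,\ldots,2k\}$ is at least $N^{-6k}\Delta^{8k}$ by Jensen's inequality.

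Fix all arguments except the $l$-th. The sum of the terms with $l\notin J$ is the fourth power of an $L^4$ norm of a linear image of $f_l$. It can therefore be written as $|f_l|^4$ for a seminorm. The remaining terms sum to $N^{-3}E|Z|^4$. Consequently,
$$\frac{\Psi_{l-1}}{\Psi_l}\le1+\frac{|T|^4}{|\widehat T_l|^4+N^{-3}E|Z|^4},$$
for a seminorm determined by the first $l-1$ blocks. By Lemma S.2, the conditional expectation of $(\Psi_{l-1}/\Psi_l)^{1/8}$ given these blocks is at most 7. This bound is immediate when $|T|=0$.

Iterating gives $E(\Psi_0/\Psi_{2k})^{1/8}\le49^k$. By Markov's inequality, with probability at least $1-\rho^k$,
$$\Psi_{2k}\ge(\rho/49)^{8k}\Delta^{8k}. \tag{S.9}$$

**Step 2: terms with many unobserved factors are small.** Write $\Psi_{2k}=\sum_JY_J$, where
$$Y_J=N^{-3|J|}\widetilde E\,\Lambda(\widetilde Z_J,\widehat T_{J^c})^4.$$
Represent $\Lambda^4$ using four independent $\omega$ variables, and apply (S.6). The normalization supplies a factor $\gamma^{-2}$ for each of the $2k$ arguments.

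We now use the assumption $D\le N\Delta^2$. By (S.5), an argument $\widehat T_l$ contributes at most $C\Delta^4$. By Lemma S.1, an argument $\widetilde Z_l$ together with its weight contributes at most $CN^{-3}D^2\le C\Delta^4/N$. Hence $EY_J\le C^kN^{-|J|}\Delta^{8k}$. There are $4^k$ sets $J$, so with probability at least $1-\rho^k$,
$$S_1:=\sum_JN^{|J|}Y_J\le C^k\Delta^{8k}. \tag{S.10}$$

**Step 3: the ridge terms dominate the unobserved factors.** By (A1) and Hölder's inequality, $E|Z(\theta)|^4\le C$ for every $\theta$ on the product of the complex unit spheres. For $j\le k$, the second identity in (1), Jensen's inequality and (S.2) give
$$\widetilde E\|\widetilde Z_1\cdots\widetilde Z_j\|^4\le H_j^2\,E_\theta\{E|Z(\theta)|^4\}^j\le C^k\bar D^{4j}.$$
The value $\Lambda(\widetilde Z_J,\widehat T_{J^c})$ is $B_J$ applied to two independent products of this kind. Also, (S.1) gives $\|B_J\|_{\mathrm{HS}}^2\le(N\bar D)^{|J|}W_k$. Therefore
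$$Y_J\le C^kN^{-3|J|}\bar D^{4|J|}\|B_J\|_{\mathrm{HS}}^4\le C^k\bar D^{6|J|}W_k^2 .$$
Put $\lambda=6/\epsilon$. Since $\bar D^6\le N^\lambda$, we obtain the deterministic bound
$$S_2:=\sum_JN^{-\lambda|J|}Y_J\le C^kW_k^2. \tag{S.11}$$

**Step 4: interpolation.** Hölder's inequality for sums gives $\Psi_{2k}^{1+\lambda}\le S_1^\lambda S_2$. When (S.9) and (S.10) hold, (S.11) implies
$$W_k^2\ge C^{-k}\,\Psi_{2k}^{1+\lambda}S_1^{-\lambda}\ge c^k\Delta^{8k}.$$
This is the first assertion. By (S.7), $W_k^0\le\rho^{-k}(CD/N)^{2k}$ with probability at least $1-\rho^k$, which gives the second. The total failure probability is at most $3\rho^k\le\beta^k$. $\square$

## S.4 Proof of Theorem 3

Write $h_{U,V}(\mathbf x,\mathbf y)=h(U^{\mathrm T}\mathbf x,V^{\mathrm T}\mathbf y)$. The likelihood ratio of the mixture is $\sum_{I\subseteq\{1,\ldots,n\}}L_I$, where
$$L_I=E_{U,V}\prod_{i\in I}h_{U,V}(\mathbf x_i,\mathbf y_i).$$
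Each $L_I$ integrates to zero in every observation indexed by $I$. The $L_I$ are therefore orthogonal, and those with $|I|>m$ are orthogonal to $F$.

Let $(U',V')$ be an independent copy of $(U,V)$, and put $\zeta=E_0(h_{U,V}h_{U',V'})$. Then $E_0L_I^2=E\zeta^{|I|}$. The Cauchy–Schwarz inequality gives
$$|E_1F-E_0F|^2\le\operatorname{var}_0(F)\sum_{k=1}^{\min(m,n)}\binom nkE|\zeta|^k. \tag{S.12}$$

Put $A=U^{\mathrm T}U'$ and $B=V^{\mathrm T}V'$. Identify $h_{ab}$ with its normalized coefficient tensor. The covariance formula for Hermite polynomials gives
$$\zeta=\sum_{a,b}\big\langle h_{ab},(A^{\otimes a}\otimes B^{\otimes b})h_{ab}\big\rangle .$$
Both matrices have operator norm at most one, and every bidegree present in $h$ dominates a corner. Hence
$$|\zeta|\le\|h\|_{L^2}^2\sum_{(a,b)\in\mathcal C}\|A\|^a\|B\|^b.$$

Each entry of $A$ is distributed as a coordinate of a uniform unit vector in $\mathbb R^p$. Its $L^t$ norm is thus at most $C(t/p)^{1/2}$. Together with $\|A\|\le1$, this gives
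$$(E\|A\|^{ak})^{1/k}\le C(1+p/k)^{-a/2}.$$
The analogous bound holds for the independent matrix $B$. Since $\binom nk\le(en/k)^k$, the $k$-th term in (S.12) is at most
$$\Big\{Cn\|h\|_{L^2}^2\max_{(a,b)\in\mathcal C}\frac1{kD_k^{a,b}(p,q)}\Big\}^k\le\eta^k .$$
These terms sum to at most $2\eta$. Finally, if (4) holds, then $E_1\phi\le E_1F\le\alpha+(2\eta)^{1/2}$. $\square$

## S.5 Proof of Theorem 4

*Lower bound.* Let $\mathsf P_a$ be the Legendre polynomial of degree $a$, and put
$$g_a(t)=e^{(t^2-1)/2}\,\mathsf P_a(t)\,1\{|t|\le1\}.$$
Then $|g_a|\le1$. For a standard normal variable $G$, the moment $E\{g_a(G)G^j\}$ is zero for $j<a$ and lies in $(0,1]$ for $j=a$.

Set $\delta_0=E\{g_a(G)G^a\}\,E\{g_b(G)G^b\}$. For $\delta\le\delta_0$, the function
$$h(t_1,t_2)=(\delta/\delta_0)\,g_a(t_1)g_b(t_2)$$
is a link with the single corner $(a,b)$, and $\|h\|_{L^2}\le\delta/\delta_0$. Every $P_{U,V}$ satisfies $\delta(P_{U,V})\ge\delta$. These laws and the Gaussian null satisfy (A1), since $\|G\|_{L^{4s}}\le2\sqrt s$. By Theorem 3, power $1-\alpha$ is impossible when $2\eta<(1-2\alpha)^2$. Hence $n_m^*(\delta)\ge c\mathcal N_m/\delta^2$.

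*Upper bound.* Let $k_0\le m$ attain $\mathcal N_m$, and put $k=\max(1,\lfloor k_0/8\rfloor)$. Then $8k\le m$ and $k_0/16\le k\le k_0$. It follows that $k\bar D\le16^{s/2}\mathcal N_m$.

Each term of $W_k$ involves at most two pairs from each of the $2k$ blocks. Thus $W_k$ has order $8k$, and its terms are square-integrable by (A1). Define
$$F=\alpha W_k/(C_1\bar D/N)^{2k},\qquad \phi=1\{F\ge1\}.$$
By (S.8), $E_0F^2\le\alpha^2$ under every null law satisfying (A1), so (4) holds.

Suppose that $N\ge C\bar D/\delta^2$ with $C$ large. Since $\Delta\ge\delta$ and $\delta\le1$, Theorem 2 applies with $\epsilon=1$ and $\beta=\alpha$. With probability at least $1-\alpha$, it gives
$$F\ge\alpha\{cN\delta^2/(C_1\bar D)\}^{2k}\ge1.$$
Hence $n_m^*(\delta)\le C\mathcal N_m/\delta^2$. $\square$

## S.6 Proofs of the Corollaries

*Corollary 1.* Let $\Sigma=E\mathbf x\mathbf x^{\mathrm T}$, and let $\widehat\Sigma$ be its empirical version from the first half of the sample. Replace $\mathbf x$ in the second half by $\widehat\Sigma^{-1/2}\mathbf x$, using the pseudoinverse if needed. Do the same for $\mathbf y$. Conditionally on the first half, these are fixed transformations, so Theorem 1 gives the level.

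Under an $L^4$–$L^2$ comparison for projections, $C(K,\alpha)p$ observations ensure that $\widehat\Sigma\succeq\Sigma/2$ with probability at least $1-\alpha/8$ (Oliveira, 2016). For the informative direction, Markov's inequality gives $\mathbf u^{\mathrm T}\widehat\Sigma\mathbf u\le8/\alpha$ with the same probability. The corresponding statements hold for $\mathbf y$.

On these four events, the transformed law satisfies (A1) with constant $\sqrt2K$. Since $\mathbf u^{\mathrm T}\mathbf x=(\widehat\Sigma^{1/2}\mathbf u)^{\mathrm T}\widehat\Sigma^{-1/2}\mathbf x$, its strength of dependence is at least $(\alpha/8)^{s/2}\delta$. Apply Theorem 2 with $\epsilon=1$ and $\beta=\alpha/2$. $\square$

*Corollary 2.* The weights in $R^*$ sum to at most one, so Theorem 1 and Markov's inequality give the level.

For the first assertion, choose $k$ attaining $\mathcal N_m^{a,b}$. By Theorem 2, a sufficiently large $C$ ensures that $R_k^{a,b}\ge(2^s/\alpha)^{2k}$ with probability at least $1-\alpha$. This term alone makes $R^*\ge1/\alpha$.

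For the second assertion, let $(a,b)$ be a corner. For unit vectors $\mathbf u\in\mathbb R^{r_1}$ and $\mathbf v\in\mathbb R^{r_2}$, the value $T(U\mathbf u,V\mathbf v)$ is the Gaussian inner product of $h$ with $(\mathbf u^{\mathrm T}\cdot)^a(\mathbf v^{\mathrm T}\cdot)^b$. By minimality of the corner, only $h_{ab}$ contributes. This value is nonzero for some $\mathbf u,\mathbf v$, and it does not depend on $p,q,U,V$. Apply the first assertion at the corner attaining $\mathcal N_m(h)$.

For the third assertion, the joint moment generating function is finite near zero by the Cauchy–Schwarz inequality. If $T$ vanished at every bidegree, this function would factorize, and the vectors would be independent. Hence $T\ne0$ at some bidegree, where (A1) holds with a finite $K$. Theorem 2 with $k=1$ and arbitrary $\beta$ then gives $R^*\to\infty$ in probability. $\square$
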